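# CHAIN GRAPHS AND THEIR DIRECTED REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson (1998) found two properties shared by all directed graphs, cyclic or acyclic, with latent and selection variables. He deduced that some chain graphs are Markov equivalent to no such graph. This leaves two questions: Which chain graphs do have a directed representation? When is feedback needed?

Both questions are answered here, for both chain graph Markov properties. Richardson's necessary conditions are replaced by a necessary and sufficient condition, stated in terms of an assignment of one clique to each vertex. The assignment yields an explicit directed graph.

The chain graphs that can be represented without feedback are also characterized, and they can be recognized in polynomial time. Feedback represents strictly more chain graphs, and recognition then becomes NP-complete. Finally, there are arbitrarily large chain graphs that have both of Richardson's properties and no directed representation, although each of their proper marginal and conditional models has one.

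## 1. Introduction

Chain graphs contain both directed and undirected edges. They are read under the Markov property of Lauritzen, Wermuth and Frydenberg (LWF) [9, 4], or under that of Andersson, Madigan and Perlman (AMP) [2]. Directed graphs have a more immediate causal reading, and they can produce a symmetric association through a latent common cause, through selection, or through feedback.

Richardson [13] asked whether these mechanisms account for chain graphs. He proved that every directed graph with latent and selection variables is 'between separated' and 'co-connection determined'. For each chain graph Markov property he then gave a four-vertex graph that is not between separated. His conditions are only necessary, so they do not say which chain graphs have a directed representation.

Exact answers are known for narrower targets. Andersson, Madigan and Perlman [1, 2] characterized the chain graphs equivalent to a fully observed acyclic directed graph. Sonntag and Peña [17] determined when a chain graph is equivalent to one under another interpretation. Their results include multivariate regression chain graphs, which describe certain latent variable models. Sadeghi [16] studied such equivalences among subclasses of ancestral graphs. This paper treats the whole class considered by Richardson, with no restriction on cycles or on the number and position of unobserved variables.

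Section 2 fixes notation, and Section 3 gives three chain graphs that are generated by feedback. Section 4 contains the general characterization (Theorem 1), the acyclic characterization (Theorem 2), and two results that rule out simpler tests (Theorems 3 and 4). Section 5 discusses related ideas and Section 6 concludes. The longer proofs are in Section 7.

## 2. Graphs and Markov Properties

### 2.1. CHAIN GRAPHS

Let $CG$ be a chain graph on a finite set $V$, that is, a mixed graph with no partially directed cycle. Its *components* are the connected components formed by its undirected edges. Write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its *family*. The sets of vertices ancestral and anterior to $X$ are $\mathrm{An}(X)$ and $\mathrm{Ant}(X)$; both contain $X$. Unless another graph is named, 'adjacent' and 'path' refer to $CG$. A path is *chordless* if only its consecutive vertices are adjacent.

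A *complex* is a chordless path $x\to t_1-\cdots-t_k\leftarrow y$ with $k\ge1$. A *triplex* is a chordless path $x\to t\leftarrow y$ or $x\to t-y$, and the second form is a *flag*. To treat both Markov properties together, a **junction** will mean a complex under LWF and a triplex under AMP. Its *ends* are $x$ and $y$.

For an ancestral set $A$, define an undirected graph $\Gamma(A)$ on $A$. Under LWF it is the moral graph: $x,y$ are joined if they are adjacent or are the ends of a complex in $A$. Under AMP it is the augmented graph: distinct $x,y$ are joined if

$$x\in \mathrm{fa}(s),\quad y\in \mathrm{fa}(t)\quad\text{for some } s,t\in A \text{ with } s=t \text{ or } s-t. \tag{1}$$

In both cases $\Gamma(A)$ increases with $A$ and joins the ends of every junction in $A$. Its edges between non-adjacent vertices are called *added*.

### 2.2. GLOBAL MARKOV PROPERTIES

As in [13], $DG(O,S,L)$ is a directed graph, possibly cyclic, with observed, selection and latent vertices. It entails $X\perp\!\!\!\perp Y\mid Z$ if $Z\cup S$ d-separates $X$ and $Y$. Ancestors in $DG$ are denoted by $\mathrm{Anc}$.

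Each Markov property considered here has the following form: $X\perp\!\!\!\perp Y\mid Z$ is entailed if and only if $Z$ separates $X$ from $Y$ in an undirected graph $\Phi(W)$, where $W=X\cup Y\cup Z$.

- **LWF.** $\Phi(W)=\Gamma(\mathrm{Ant}(W))$.
- **AMP.** The vertices of $\Phi(W)$ are those of the components meeting $\mathrm{An}(W)$. Its edges are given by (1), with $s,t$ ranging over these vertices, and with the family of each $s\notin \mathrm{An}(W)$ reduced to $\{s\}$.
- **Directed.** Take the vertices $\mathrm{Anc}(W\cup S)$, make the $DG$-family of each complete, and delete $S$. This is the moralization form of d-separation [7], which also holds for cyclic graphs [18, 5].

Two vertices are *separable* if they are entailed to be independent given some set. In a chain graph this happens exactly when they are non-adjacent [13, Section 4].

### 2.3. MARGINAL GRAPHS AND MARKOV EQUIVALENCE

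Let $H$ be an undirected graph and $W$ a set of its vertices. Let $H^W$ be the graph on $W$ in which $x,y$ are joined if $H$ has a path between them with no interior vertex in $W$. Then $(H^{W'})^W=H^W$ for $W\subseteq W'$.

The *marginal graph* of a model on $W$ is $M(W)=\Phi(W)^W$. The statement $X\perp\!\!\!\perp Y\mid Z$ is entailed exactly when $M(X\cup Y\cup Z)$ has no edge between $X$ and $Y$. Hence two models are Markov equivalent exactly when all their marginal graphs agree.

A *representation* of $CG$ is a Markov equivalent $DG(O,S,L)$ with $O=V$. The chain graph is *representable* if it has a representation, and *acyclically representable* if it has an acyclic one.

## 3. Chain Graphs Generated by Feedback

Richardson's non-representable graphs are $a\to c-d\leftarrow b$ under LWF, and the path $b-c-d$ with an additional edge $a\to c$ under AMP. Feedback is of no help for these graphs, but it can be for larger ones.

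For a connected undirected graph $H$, let $CG[H]$ be obtained by adding two non-adjacent vertices $a,b$ as parents of every vertex of $H$.

**Example 1.** Let $H$ be the four-cycle $v_1-v_2-v_3-v_4-v_1$. Under either Markov property, $CG[H]$ is represented by the graph obtained by orienting this cycle as $v_1\to v_2\to v_3\to v_4\to v_1$.

**Example 2.** Take an undirected five-cycle $v_1,\dots,v_5$. Let $a$ be a parent of $v_1,v_2,v_3$, and let $b$ be a parent of $v_4,v_5,v_1,v_2$. Under LWF this graph is represented by the directed cycle $v_1\to\cdots\to v_5\to v_1$ with arrows $a\to v_2,v_3$ and $b\to v_5,v_1,v_2$. Yet it contains Richardson's graph $a\to v_3-v_4\leftarrow b$ as an induced subgraph.

**Example 3.** Take an undirected four-cycle $v_1,\dots,v_4$ with a common parent $a$, and add $v_1-w-v_2$ and $b\to w$. Under AMP a representation consists of the directed cycle $v_1\to\cdots\to v_4\to v_1$, the given arrows from $a$ and $b$, and a latent parent of $v_2$ and $w$.

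These claims are verified in Section 4.2. By Theorem 2, none of the three graphs has an acyclic representation.

## 4. Representability and Related Properties

### 4.1. AN ORDERING OF THE VERTICES

Say that $u$ *feeds* $v$ if $u\to v$, or if $u-v$ and, under AMP only, $\mathrm{pa}(u)\subseteq \mathrm{pa}(v)$. Let $\mathrm{Pre}(X)$ be the set of vertices from which $X$ is reached by zero or more such steps. Under LWF this is $\mathrm{Ant}(X)$.

Two configurations matter under AMP. By convention neither occurs under LWF.

- An edge $u-v$ is **crossed** if neither of $\mathrm{pa}(u)$, $\mathrm{pa}(v)$ contains the other.
- A **long bi-flag** is a chordless path $v_0-\cdots-v_k$, $k\ge2$, with $\mathrm{pa}(v_1)\not\subseteq \mathrm{pa}(v_0)$ and $\mathrm{pa}(v_{k-1})\not\subseteq \mathrm{pa}(v_k)$.

Define

$$\mu(v)=\{\{x,y\}: x,y \text{ are the ends of a junction with interior in } \mathrm{Pre}(v)\}.$$

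The **root** is $R=\{v:\mu(v)=\emptyset\}$. Write $u\preceq v$ if $u\in R$, or if there is a path $u=u_0,\dots,u_k=v$, $k\geq 0$, with $\mu(u_0)\subseteq\cdots\subseteq\mu(u_k)$. This is a preorder, and $u\preceq v$ implies $\mu(u)\subseteq\mu(v)$. Put

$$\mathrm{Low}(X)=R\cup\{u: u\preceq v\text{ for some }v\in X\}.$$

Sets of this form are *lower sets*. Note that $\mathrm{Pre}(X)\subseteq \mathrm{Low}(X)$.

**Proposition 1.**

(i) *A chain graph with a long bi-flag is not representable.*

(ii) *If there is no long bi-flag, then $M(X)=\Gamma(\mathrm{Low}(X))^X$ for every $X\subseteq V$.*

(iii) *In any representation, observed ancestors of $S$ lie in $R$, and every observed ancestor $v$ of an observed vertex $u$ satisfies $v\preceq u$.*

In $CG[H]$, for example, the only lower sets are $R=\{a,b\}$ and $V$, and $ab$ is the only added edge of $\Gamma(V)$. By (ii), the LWF and AMP models of $CG[H]$ coincide.

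### 4.2. 'EXACT' CLIQUE SCHEMES

A **clique scheme** consists of a partition of $V\setminus R$ into *teams* and a set $F_v$ for each $v\in V\setminus R$. Members of one team are *teammates*, and each vertex counts as its own teammate. The requirements are:

- **(S1)** $v\in F_v\subseteq \mathrm{Low}(v)$.
- **(S2)** For teammates $v,w$, the set $F_v\cup F_w$ is complete in $\Gamma(\mathrm{Low}\{v,w\})$.
- **(S3)** For teammates with $w\preceq v$ and $v\not\preceq w$, we have $F_w\subseteq F_v$.

When all teams are singletons, a scheme simply chooses, for each $v\notin R$, a complete set of $\Gamma(\mathrm{Low}(v))$ containing $v$.

A set $B$ is *closed* if $R\subseteq B$ and $F_v\subseteq B$ for all $v\in B\setminus R$. A closed set *covers* a pair $x,y$ if these are adjacent vertices of $R$, or if $x,y\in F_v\cup F_w$ for some teammates $v,w\in B$. A set is *convex* if it contains every chordless junction-free path whose ends it contains.

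> **Exact clique schemes.** A clique scheme is *exact* if every closed set $B$
>
> **(E1)** is convex, and
>
> **(E2)** covers every edge of $\Gamma(\mathrm{Low}(B))$ that has both ends in $B$.

A scheme determines a directed graph $DG_F$ with observed vertices $V$. It has

- an arrow $u\to v$ for each $u\in F_v\setminus\{v\}$;
- one latent common parent for each team with at least two members;
- one common child in $S$ for each adjacent pair in $R$.

**Theorem 1.** *Under either Markov property, a chain graph is representable if and only if it has no long bi-flag and admits an exact clique scheme. In that case $DG_F$ is a representation for every exact scheme. If there are no crossed edges, and in particular under LWF, the teams may be taken to be singletons.*

The proof is in Section 7.3. Richardson's two counterexamples follow at once. His AMP graph contains a long bi-flag. In his LWF graph, no complete set containing $c$ or $d$ contains the added edge $ab$, so (E2) fails.

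For the examples of Section 3, let $F_v$ consist of $v$ and its observed parents in the stated directed graph. Use singleton teams, except for $\{v_2,w\}$ in Example 3. The closed sets are then $R=\{a,b\}$ and $V$, together with $R\cup\{w\}$ and $V\setminus\{w\}$ in Example 3. Each satisfies (E1) and (E2) by inspection.

**Corollary 1.** *A representable chain graph has a representation without latent variables if and only if it has no crossed edge.*

*Proof:* Sufficiency is part of Theorem 1. Conversely, suppose $L=\emptyset$. Adjacent vertices $u,v$ are inseparable, so both lie in the $DG$-family of some vertex of $\mathrm{Anc}(\{u,v\}\cup S)$. Thus one is an ancestor of the other or of $S$, and they are comparable by Proposition 1(iii). The ends of a crossed edge are incomparable, by Lemma 1(c) below. □

**Corollary 2.** *Let $CG$ be representable, and let $K\neq R$ be an equivalence class of $\preceq$. Then the edges within $K$ can be covered by at most $|K|$ complete sets of $CG$.*

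*Proof:* Take an exact scheme and the closed set $B=\mathrm{Low}(K)$. For an edge $xy$ in $K$ there are teammates $v,w\in B$ with $x\in F_v$ and $y\in F_w$. By (S1), $v,w\in K$. So the sets $K\cap\bigcup_{v\in T\cap K}F_v$, one for each team $T$ meeting $K$, cover the edges. They are complete in $\Gamma(B)$ by (S2). They are complete in $CG$ by Lemma 1(b) below, since $B=\mathrm{Low}\{x,y\}$ for any $x,y\in K$. □

### 4.3. REPRESENTATIONS WITHOUT FEEDBACK

The *closure graph* of a component $C$ is obtained from the subgraph induced on $C\cup \mathrm{pa}(C)$ by dropping directions and making $\mathrm{pa}(C)$ complete. A *hole* is a chordless cycle of length at least four. A graph without holes is *chordal*.

**Theorem 2.**

(i) *Under LWF, a chain graph is acyclically representable if and only if every component outside $R$ has a chordal closure graph.*

(ii) *Under AMP, a chain graph is acyclically representable if and only if it has no long bi-flag, every undirected hole lies in $R$, and any two vertices joined by a path of crossed edges are adjacent.*

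Acyclic graphs $DG(O,S,L)$ give the same independence models as maximal ancestral graphs [15]. Theorem 2 therefore also identifies the chain graphs that are equivalent to a maximal ancestral graph.

### 4.4. LIMITS ON SIMPLER TESTS

Theorem 1 involves a search for cliques, whereas Theorem 2 does not. Unless P = NP, no efficient test can replace that search.

**Theorem 3.** *Under either Markov property, acyclic representability is decidable in polynomial time. Representability is NP-complete, even for the graphs $CG[H]$.*

*Proof:* Hardness is proved here and the upper bounds in Section 7.5. It is NP-complete to decide whether the edges of a graph $J$ can be covered by $k$ complete sets [6]. Assume that $J$ has $n$ vertices, none isolated, and that $1\le k\le |E(J)|$.

Form $J'$ by attaching a four-cycle, with three new vertices, at each vertex of $J$. Form $H$ by adding a set $U=\{u_1,\dots,u_k\}$ of vertices adjacent to each other and to all of $J'$. Then $H$ has $4n+k$ vertices.

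If $CG[H]$ is representable, Corollary 2 gives at most $4n+k$ complete sets of $J'$ that cover its edges. None of the $4n$ attached edges lies in a triangle of $J'$, so each needs a set of its own. At most $k$ sets remain, and they cover $J$.

Conversely, let $Q_1,\dots,Q_k$ be complete sets covering the edges of $J$. Orient each attached cycle cyclically, and let $v^-$ be the predecessor of $v\in J'$. Use singleton teams, with

$$F_{u_i}=Q_i\cup U\cup\{a,b\},\qquad F_v=\{v,v^-\}\cup U\cup\{a,b\}.$$

A closed set other than $R$ contains $U$, hence all of $J$, hence every attached cycle. So the only closed sets are $R$ and $V$. Both satisfy (E1) and (E2), and Theorem 1 applies. □

Richardson's two properties [13] concern the effect of deleting, from a conditioning set, vertices that lie on no path between $x$ and $y$. In a 2-connected graph every vertex lies on such a path. Both properties therefore hold whenever the adjacency graph of $CG$ is 2-connected.

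**Theorem 4.** *For every $n\ge7$ there is a chain graph on $n$ vertices such that, under both Markov properties:*

(i) *it is between separated and co-connection determined;*

(ii) *it is not representable;*

(iii) *marginalizing over, or conditioning on, any one vertex gives the model of an acyclic $DG(O,S,L)$.*

*Proof:* Take $CG[H]$ with $H=K_{2,m}$ and $m=n-4\geq 3$. It is 2-connected, which gives (i). The graph $H$ has no triangles and has $2m>m+2$ edges, so Corollary 2 gives (ii).

By Proposition 1(ii), marginalizing over $v\in H$ gives the model of $CG[H']$, where $H'$ is obtained by deleting $v$ and joining its neighbours. The graph $H'$ is connected, and its vertices split into a complete set and an independent set. It is therefore chordal, and Theorem 2 applies.

In all other cases, every statement that remains involves a vertex of $H$, possibly the one conditioned on. It is thus decided by separation in $\Gamma(V)$. The resulting model is that of an undirected graph, which is acyclically representable by Theorem 2. □

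Consequently, representability cannot be characterized by any finite list of forbidden models obtained by marginalizing and conditioning.

## 5. Discussion

### 5.1. RELATED CONSTRUCTIONS

Crossed edges and long bi-flags are versions of the biflags of Andersson, Madigan and Perlman [2]. Chordal closure graphs, and their orientation by perfect orderings, come from [1].

The order $\preceq$ is close in spirit to the protected arrows of Volf and Studený [21]. Proposition 1(iii) rests on a familiar principle: a vertex that destroys an independence is not an ancestor of the variables involved. Meek and Sadeghi [10] develop this principle for a wide class of mixed graphs. The districts used in Section 7 are adapted from [14].

Assigning one clique to each vertex is a standard device for competition graphs (Dutton and Brigham [3]), where edge clique covers also give hardness results (Opsut [11]). Verma and Pearl [20] proved that recognizing moral graphs of acyclic directed graphs is NP-complete. Those problems concern a single derived graph, while Markov equivalence requires all marginal graphs to agree.

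### 5.2. DATA GENERATING PROCESSES

Like those of [13], the results here concern the independences entailed by d-separation. They do not assert equality of sets of distributions, and they do not exclude other kinds of mechanism. Peña [12] represents every AMP chain graph using deterministic variables, which change the separation criterion. Lauritzen and Richardson [8] obtain LWF models as equilibria of stochastic dynamics.

## 6. Conclusion

In representing a chain graph, the three sources of symmetric association have distinct roles. Selection can be confined to the root. Latent variables are needed exactly when there are crossed edges, so never under LWF. Feedback is needed exactly for the representable graphs that fail the conditions of Theorem 2. It supplies only one clique per vertex, and this limit is the source of both the hardness in Theorem 3 and the counterexamples in Theorem 4.

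## 7. Proofs

### 7.1. DIRECTED GRAPHS

Three facts about $DG(O,S,L)$ will be used.

**(D1)** If $v\in O\cap \mathrm{Anc}(W\cup S)$, then $M(W)=M(W\cup\{v\})^W$. This holds because $\Phi(W\cup\{v\})=\Phi(W)$.

**(D2)** Separable $x,y$ are not joined in $M(W)$ for $W=O\cap \mathrm{Anc}(\{x,y\}\cup S)$. Otherwise $\Phi(W)=\Phi(\{x,y\})$ has a path from $x$ to $y$ with latent interior. That path is present in $\Phi(W')$ for every $W'\supseteq\{x,y\}$.

Call $B\subseteq O$ *saturated* if $O\cap \mathrm{Anc}(B\cup S)=B$. On the vertices $\mathrm{Anc}(B\cup S)$, keep only the edges directed out of latent vertices. The resulting connected components are the *districts* of $B$. Each lies within one district of any larger saturated set. For a district $\Delta$, let $Q(\Delta)$ be the set of observed vertices in the $DG$-families of its members.

**(D3)** For saturated $B$, the graph $M(B)$ is the union of the complete graphs on the sets $Q(\Delta)$.

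Indeed, $x,y$ are joined in $M(B)$ exactly when a sequence of families leads from $x$ to $y$, with consecutive families sharing a latent vertex. The families containing a latent vertex are its own and those of its children, which gives (D3).

### 7.2. THE ORDERING

**Proof of Proposition 1(i).** Take a shortest long bi-flag $v_0,\dots,v_k$, in a component $C$. Its interior vertices have a common parent set $P$, since unequal consecutive parent sets would give a shorter one.

Suppose there is a representation, and let $W=O\cap \mathrm{Anc}(\{v_0,v_k\}\cup S)$. The path lies in the AMP graph $\Phi(W)$, so by (D2) some interior $v_i$ lies in $W$. By symmetry assume $v_i\in \mathrm{Anc}(\{v_0\}\cup S)$.

Choose $a\in P\setminus \mathrm{pa}(v_0)$ and put $U=\mathrm{An}\{a,v_0\}$. Then $U\cap C=\{v_0\}$. In the AMP graph $\Phi(U)$, every edge leaving $C$ ends in $\mathrm{pa}(v_0)\subseteq U\setminus\{a\}$. So $av_0\notin M(U)$. But $a,v_{i-1},\dots,v_0$ is a path in $\Phi(U\cup\{v_i\})$, so $av_0\in M(U\cup\{v_i\})$. This contradicts (D1). □

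*From here to the end of Section 7.4, $CG$ has no long bi-flag.*

**Lemma 1.**

(a) *If $\{x,y\}\in\mu(v)$, then $x,y\in \mathrm{Ant}(v)\setminus\{v\}$, and they do not both lie in the component of $v$.*

(b) *For each added edge $xy$ of $\Gamma(\mathrm{Low}(X))$, the conclusion of (a) holds for some $v\in X$. In particular, $\Gamma(R)$ has no added edge, and non-adjacent $x,y$ are not joined in $\Gamma(\mathrm{Low}\{x,y\})$.*

(c) *Adjacent vertices have incomparable values of $\mu$ exactly when their edge is crossed. If $\mu(z)=\mu(z')$ and each of $z,z'$ is an end of a crossed edge, then they lie in one component.*

(d) *A chordless junction-free path between $x$ and $y$ lies in $\mathrm{Pre}\{x,y\}$. Hence every set $A=\mathrm{Pre}(A)$ is convex.*

(e) *Under AMP, if $A$ is ancestral and convex, then $M(A)=\Gamma(A)$.*

*Proof:* (a) Both ends are anterior to $v$, and an end that is the tail of an arrow of the junction lies outside the component of $v$. It remains to exclude a flag $x\to t-v$ with $t\in \mathrm{Pre}(v)$. A feeding path from $t$ to $v$ stays in their component. So $\mathrm{pa}(t)\subseteq \mathrm{pa}(v)$, and $x$ would be adjacent to $v$.

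(b) If $x,y$ are the ends of a junction in $\mathrm{Low}(X)$, then $\{x,y\}\in\mu(v)$ for some $v\in X$, and (a) applies. Otherwise the property is AMP, and $x\to s-t\leftarrow y$ occurs in $\mathrm{Low}(X)$ with both $x\to s-t$ and $y\to t-s$ flags. Then $\{x,t\}\in\mu(v)$ for some $v\in X$, so $t\in \mathrm{Ant}(v)$. Since $x,y$ are parents of the component of $t$, the conclusion follows.

(c) If $u$ feeds $v$, then $\mu(u)\subseteq\mu(v)$. If $z-w$ is crossed, there is a flag $a\to z-w$, and $\{a,w\}\in\mu(z)\setminus\mu(w)$ by (a). The same holds with $z,w$ exchanged. If also $\mu(z)=\mu(z')$, then $w$, and hence $z$, is anterior to $z'$. By symmetry $z'$ is anterior to $z$.

(d) Under LWF, no forward arrow on the path precedes a backward arrow, since a closest such pair would give a complex. So each vertex is anterior to an end.

Under AMP the path has the form $x\leftarrow\cdots\leftarrow v_0-\cdots-v_k\to\cdots\to y$, where each of the three parts may be trivial. If $v_i\notin \mathrm{Pre}\{v_0,v_k\}$, there are $j<i\le l$ with $\mathrm{pa}(v_{j+1})\not\subseteq \mathrm{pa}(v_j)$ and $\mathrm{pa}(v_l)\not\subseteq \mathrm{pa}(v_{l+1})$. Then $v_j,\dots,v_{l+1}$ is a long bi-flag.

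(e) The subgraph of $\Phi(A)$ induced on $A$ is $\Gamma(A)$. Let $x,z_1,\dots,z_k,y$ be a path in $\Phi(A)$ with $k\ge1$ and only its ends in $A$. By (1) there are $s,t\in A$ with $x\in \mathrm{fa}(s)$, $y\in \mathrm{fa}(t)$ and $s-z_1-\cdots-z_k-t$. Convexity forces $s=t$ or $s-t$. So $xy\in\Gamma(A)$. □

**Lemma 2.** *Under AMP, let $u,v$ be adjacent, and suppose no pair in $\mu(v)$ contains $u$. Then every vertex of $N=\mathrm{Pre}(v)\setminus \mathrm{Pre}(u)$ is a child of $u$.*

*Proof:* Let $t\in N$ be adjacent to $u$. It does not feed $u$, so either $u\to t$ or there is a flag $a\to t-u$. The hypothesis excludes the flag.

Next let $t\in N$ feed a child $t'\in N$ of $u$. Then $t$ is adjacent to $u$, since otherwise $u,t',t$ is a triplex. Every feeding path from a vertex of $N$ to $v$ stays in $N$. Induction backwards along such a path completes the proof. □

**Proof of Proposition 1(ii).** First, $M(X)=\Gamma(\mathrm{Pre}(X))^X$. Under LWF this is the definition.

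Under AMP, enlarge $A=\mathrm{An}(X)$ to $\mathrm{Pre}(X)$ one vertex at a time. Each step adds some $u\notin A$ with $u-v$, $v\in A$ and $\mathrm{pa}(u)\subseteq \mathrm{pa}(v)$. The set stays ancestral, and the vertex set of $\Phi(A)$ is unchanged. In $\Phi(A)$, the vertex $u$ is already joined to its parents and to the possibly reduced family of each $t$ with $t-u$. So each new edge joins two vertices already joined to $u$. Since $u\notin X$, the graph $\Phi(A)^X$ is unchanged. Lemma 1(d,e) now gives the claim.

Next, $\mathrm{Low}(X)$ is reached from $\mathrm{Pre}(X)$ by steps that replace $A=\mathrm{Pre}(A)$ with $A'=A\cup \mathrm{Pre}(v)$. Here either $\mu(v)=\emptyset$, or $v$ is adjacent to some $u\in A$ with $\mu(v)\subseteq\mu(u)$. It suffices to show that $\Gamma(A')^A=\Gamma(A)$.

*Claim: every added edge of $\Gamma(A')$ is an edge of $\Gamma(A)$.*

Under LWF, its ends form a pair in $\mu(w)$ for some $w\in A$, so they are the ends of a complex in $A$.

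Under AMP, no $t\in A'\setminus A$ is the centre of a flag $a\to t-w$. This is clear if $\mu(v)=\emptyset$. Otherwise Lemmas 1(a) and 2 give both $u\to t$ and $w\in \mathrm{Ant}(u)$, which is impossible. So each $t\in A'\setminus A$ feeds every $w$ with $t-w$.

It follows that an undirected edge of $A'$ not contained in $A$ has both ends outside $A$, and that these ends have equal parent sets. Hence an added edge not already in $\Gamma(A)$ would join two parents $x,y$ of some $t\in A'\setminus A$. Then $\{x,y\}\in\mu(v)\subseteq\mu(u)$, so $x,y\in \mathrm{Pre}(v)\cap \mathrm{Ant}(u)$. They are not children of $u$, so by Lemma 2 they lie in $\mathrm{Pre}(u)$. Thus $A$ contains a triplex with ends $x,y$. This proves the claim.

Now let non-adjacent $x,y\in A$ be joined in $\Gamma(A')$ by a path with non-empty interior outside $A$. By the claim it is a path in $CG$. Shorten it to a chordless path. Since $A$ is convex, this path contains a junction. By the claim the ends of that junction are joined in $\Gamma(A)$, so they must be $x$ and $y$. □

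**Proof of Proposition 1(iii).** Let $W$ be a lower set and $v\in O\cap\mathrm{Anc}(W\cup S)$. By (D1) and part (ii), $\Gamma(W)=\Gamma(W\cup \mathrm{Low}(v))^W$. Therefore

$$\text{every pair in }\mu(v)\text{ that lies in }W\text{ is an edge of }\Gamma(W). \tag{2}$$

If $v\in \mathrm{Anc}(S)$ and $\{x,y\}\in\mu(v)$, then taking $W=\mathrm{Low}\{x,y\}$ contradicts Lemma 1(b). So $v\in R$.

A directed path in $DG$ that avoids $S$ has inseparable, and hence adjacent, consecutive observed vertices. It remains to prove $\mu(v)\subseteq\mu(u)$ for adjacent $u,v$ with $v\in \mathrm{Anc}(u)$. Let $\{x,y\}\in\mu(v)$.

Under LWF, (2) with $W=\mathrm{Low}\{x,y,u\}$ gives $\{x,y\}\in\mu(x)\cup\mu(y)\cup\mu(u)$. By Lemma 1(a), the pair lies in $\mu(u)$.

Under AMP, (2) and Lemma 1(b) show that no pair in $\mu(v)$ contains $u$. Let $x,t,y$ be a triplex with $t\in \mathrm{Pre}(v)$. If $t\in \mathrm{Pre}(u)$, there is nothing to prove. Otherwise $u\to t$ by Lemma 2. Both $x$ and $y$ are then adjacent to $u$, since no triplex centred at $t$ has $u$ as an end.

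If $x,u,y$ were not a triplex, Lemma 1(d) would give $u\in \mathrm{Low}\{x,y\}$. Then (2) would again contradict Lemma 1(b). So $\{x,y\}\in\mu(u)$. □

### 7.3. PROOF OF THEOREM 1

In any clique scheme, lower sets are closed, and so are unions and intersections of closed sets. Let $\langle X\rangle$ be the smallest closed set containing $X$. Then $\langle X\rangle\subseteq \mathrm{Low}(X)$ and $\langle x,y\rangle=\langle x\rangle\cup\langle y\rangle$.

**Lemma 3.** *For a clique scheme the following are equivalent:*

(i) *it is exact;*

(ii) *every closed set $B$ covers every edge of the marginal graph $M(B)$ of $CG$;*

(iii) *$DG_F$ is a representation of $CG$.*

*Proof:* For closed $B$, let $\mathrm{Cov}(B)$ be the graph of pairs covered by $B$. By (S2) and Proposition 1(ii),

$$\mathrm{Cov}(B)\subseteq\Gamma(\mathrm{Low}(B))\quad\text{and}\quad \mathrm{Cov}(B)\subseteq M(B). \tag{3}$$

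**(ii) ⇔ (iii).** By (D3), the marginal graph of $DG_F$ on a closed set $B$ is $\mathrm{Cov}(B)$. Let $X\subseteq V$ and $B=\langle X\rangle$. In $DG_F$, the graphs $\Phi(X)$ and $\Phi(B)$ differ at most by isolated root vertices. So the marginal graph of $DG_F$ on $X$ is $\mathrm{Cov}(B)^X$. That of $CG$ is $M(B)^X$, because $\mathrm{Low}(B)=\mathrm{Low}(X)$. The equivalence now follows from (3).

**(ii) ⇒ (i).** Condition (E2) is immediate. Moreover:

> **(E1′)** No non-adjacent $x,y$ are joined by a path with interior in $\mathrm{Low}\{x,y\}\setminus\langle x,y\rangle$.

Such a path would put $xy$ in $M(\langle x,y\rangle)$. By (ii) and (3), $xy$ would then lie in $\Gamma(\mathrm{Low}\{x,y\})$, contrary to Lemma 1(b).

If a closed set $B$ is not convex, some chordless junction-free path has its ends in $B$ and a non-empty interior outside $B$. By Lemma 1(d) this violates (E1′). So (E1′) implies (E1).

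**(i) ⇒ (ii).** Fix a closed set $B$ and put $H=\Gamma(\mathrm{Low}(B))$.

*Step 1: if $x,t$ are adjacent, $\mu(x)\subsetneq\mu(t)$ and $t\in \mathrm{Low}(B)$, then $x\in B$.*

Suppose first that $t\in B$. By (E2) there are teammates $v,w\in\langle x\rangle\cup\langle t\rangle$ with $t\in F_v$ and $x\in F_w$. Since $\mu(v)\supseteq\mu(t)\supsetneq\mu(x)$, we have $v\in\langle t\rangle\subseteq B$. If $w\in\langle t\rangle$, then $x\in B$. Otherwise $w\preceq x\preceq t\preceq v$ and $v\not\preceq w$. Then (S3) gives $x\in F_v\subseteq B$.

In general, take a path from $t$ to some $u\in B$ along which $\mu$ is non-decreasing. Prefix $x$ and take shortcuts until the path is chordless. It has no junction, since the later end $q$ of a junction would belong to a pair in $\mu(q)$. By (E1) it lies in $\langle x\rangle\cup\langle u\rangle$. Its second vertex $t'$ has $\mu(t')\supsetneq\mu(x)$, so $t'\in\langle u\rangle\subseteq B$. The first case now applies to $x,t'$.

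By Step 1 and Lemma 1(a):

> $(*)$ If an end of a junction in $\mathrm{Low}(B)$ feeds its neighbour on the junction, then that end lies in $B$.

So a junction in $\mathrm{Low}(B)$ with an end $z\notin B$ is a flag $x\to t-z$, with $x\in B$ and $t-z$ crossed. An added edge of $H$ that comes from no junction joins the tails of two flags, as in Lemma 1(b). Both of its ends therefore lie in $B$.

*Step 2: every edge of $H^B$ is an edge of $H$.*

Suppose not. Then $H$ has a chordless path with its ends in $B$ and a non-empty interior outside $B$. Let $m$ be an inclusion-maximal value of $\mu$ on this interior. The set

$$B^*=B\cup\{u: m\not\subseteq\mu(u)\}$$

is closed. Choose a subpath $x,z_1,\dots,z_k,y$, $k\ge1$, with exactly its ends in $B^*$. Then $\mu(z_i)=m$ for every $i$, and $xy\notin H$. The edges $z_iz_{i+1}$ are edges of $CG$, since every added edge has an end in $B$.

If $xz_1$ is an edge of $CG$, put $x'=x$. Otherwise choose a flag $x\to x'-z_1$ in $\mathrm{Low}(B)$ with $x'-z_1$ crossed. In that case $\mu(x')$ is incomparable with $m$. Hence $x'\in B^*$, and every edge between $x'$ and a $z_j$ is crossed. Define $y'$ in the same way. Now $x',z_1,\dots,z_k,y'$ is a walk in $CG$ with ends in $B^*$.

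*Case A: $x',y'$ are distinct and non-adjacent.* Shorten the walk to a chordless path. By convexity of $B^*$ it contains a junction. No edge between two of the $z_i$ is crossed, so by $(*)$ the ends of this junction are $x'$ and $y'$.

If $x'=x$ and $y'=y$, then $xy\in H$. Otherwise, say $x'\ne x$. The property is then AMP, and the junction is $x'-z_j\leftarrow y'$. Its second edge is not crossed, so $y'=y$. Now $x\to x'-z_j\leftarrow y$ gives $xy\in H$. Both possibilities are contradictions.

*Case B: $x',y'$ are equal or adjacent.* Since $xy\notin H$, we may assume $x'\neq x$. If also $y'\ne y$, Lemma 1(c) puts $z_1$ and $z_k$ in one component. Then $x'=y'$ or $x'-y'$, and (1) gives $xy\in H$. So $y'=y$.

Each of $y=x'$, $y\to x'$ and $y-x'$ would give $xy\in H$. Hence $x'\to y$, and so $\mu(y)\not\subseteq m$. Also $m\subsetneq\mu(y)$ is impossible, since Step 1 would give $z_k\in B$. Thus $z_k-y$ is crossed. By Lemma 1(c), the vertices $x',z_1,z_k,y$ lie in one component. This contradicts $x'\to y$.

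Step 2 and (E2) together give (ii). □

**Lemma 4.** *A representable chain graph has a clique scheme satisfying Lemma 3(ii), in which each team is connected by crossed edges.*

*Proof:* Fix a representation. By Proposition 1(iii), lower sets are saturated. For $v\notin R$, let $\Delta_v$ be the district of $\mathrm{Low}(v)$ containing $v$, and put $P_v=Q(\Delta_v)$. By (D3), $P_v$ is complete in $M(\mathrm{Low}(v))=\Gamma(\mathrm{Low}(v))$. By Lemma 1(b), every other member of $P_v$ is adjacent to $v$.

Suppose $\Delta_v$ meets $\Delta_w$, where $v\ne w$. Then $v,w$ lie in one district of $\mathrm{Low}\{v,w\}$, so they are adjacent by (D3) and Lemma 1(b). If also $v\preceq w$, then $\Delta_v\subseteq\Delta_w$. Hence:

> $(**)$ If $\Delta_v$ and $\Delta_w$ meet and neither contains the other, then $v-w$ is crossed.

Let the teams be the connected components of the graph on $V\setminus R$ formed by the crossed edges $v-w$ with $\Delta_v\cap\Delta_w\neq\emptyset$. Put

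$$F_v=\bigcup\{P_w: w\text{ is a teammate of }v,\ w\preceq v\}.$$

Conditions (S1) and (S3) are immediate, as is (S2) for singleton teams.

*Condition (S2) for a larger team $T$.* Here the property is AMP, and $T$ lies in a component $C$. The sets $\Delta_v$, $v\in T$, lie in one district of $\mathrm{Low}(T)$. So $\bigcup_{v\in T}P_v$ is complete in $\Gamma(\mathrm{Low}(T))$. By Lemma 1(b), two of its members are adjacent if both lie in $C$, or if one lies outside $\mathrm{Ant}(C)$.

It suffices to show that distinct non-adjacent $x\in P_v$ and $y\in P_w$, with $v,w\in T$, are joined in $\Gamma(\mathrm{Low}\{v,w\})$. Both lie in $\mathrm{Ant}(C)$, and one of them, say $x$, lies outside $C$. So $x\in \mathrm{pa}(v)$. If $y\in C$, then $y=v$ or $y-v$. Otherwise $y\in \mathrm{pa}(w)$, with $v=w$ or $v-w$. In each case (1) applies.

*Covering.* Let $B$ be closed. Consider a directed path in $DG$ from an observed vertex $u$ to $B\cup S$. If it meets $R\cup S$, then $u\in R$. Otherwise each observed vertex on it, except the last, belongs to $P_v$ for the next observed vertex $v$. So $u\in B$, and $B$ is saturated.

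Call the sets $\Delta_v$, $v\in B\setminus R$, and the districts of $R$ *pieces*. The observed members of a piece lie in $B$, and each latent member is an ancestor of a non-latent member. So every piece lies in $\mathrm{Anc}(B\cup S)$, and hence in one district of $B$.

From any $h\in \mathrm{Anc}(B\cup S)$, follow a directed path towards $B\cup S$ as far as its first non-latent vertex $h^*$, which may be $h$ itself. If $h^*\in B\setminus R$, then $h$ and its latent parents lie in $\Delta_{h^*}$. Otherwise they lie in a district of $R$. Thus every vertex and every edge of a district $\Delta$ of $B$ lies in a piece.

The districts of $R$ are disjoint, and one that meets $\Delta_v$ is contained in $\Delta_v$. So there are two possibilities.

- $\Delta$ is a district of $R$. Then $Q(\Delta)$ is complete in $\Gamma(R)$, so its members are adjacent root vertices.
- $\Delta$ is the union of the inclusion-maximal pieces $\Delta_v$ within it, and their intersection graph is connected. Choose one index $v$ for each of these sets. By $(**)$ the chosen vertices are teammates, and $Q(\Delta)$ is the union of their sets $P_v$.

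In both cases $B$ covers all pairs in $Q(\Delta)$. By (D3), it covers every edge of $M(B)$. □

Proposition 1(i) and Lemmas 3 and 4 prove **Theorem 1**. □

### 7.4. PROOF OF THEOREM 2

**Necessity.** Fix an acyclic representation. If $x,v,y$ is a chordless path and is not a junction, then

$$v\in \mathrm{Anc}(\{x,y\}\cup S). \tag{4}$$

Otherwise Lemma 1(d) and Proposition 1(ii) would contradict (D2).

Consider a hole of $CG$ in which no three consecutive vertices form a junction. If it had a vertex outside $\mathrm{Anc}(S)$, the last such vertex in a topological order of $DG$ would violate (4). So the hole lies in $R$. This applies in particular to undirected holes.

Under LWF, a hole in the closure graph of $C$ contains at most two parents of $C$, and if there are two they are consecutive. It is therefore either a hole of the kind just considered, or a complex with at least two interior vertices together with the added edge between its ends $p,q$. In the first case $C\subseteq R$. In the second, (4) and acyclicity put the interior in $\mathrm{Anc}(\{p,q\}\cup S)$, and hence in $\mathrm{Low}\{p,q\}$. This contradicts Lemma 1(b).

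Under AMP, let $u-v$ be a crossed edge in a component $C$. By (D3), $u,v\in Q(\Delta)$ for some district $\Delta$ of $O\cap \mathrm{Anc}(\{u,v\}\cup S)$. By acyclicity and Proposition 1(iii), neither has a child in $\mathrm{Anc}(\{u,v\}\cup S)$. So $u,v\in\Delta$. Vertices joined by a path of crossed edges therefore lie in one district of $\mathrm{Low}(C)$. They are adjacent by (D3) and Lemma 1(b).

**Sufficiency.** An ordering of an undirected graph is *perfect* if the earlier neighbours of each vertex form a complete set. A chordal graph has a perfect ordering that begins with any prescribed complete set, listed in any order. Such an ordering is produced by maximum cardinality search [19].

*LWF.* For each component outside $R$, order the closure graph perfectly with the parents first, and orient the undirected edges accordingly. Make all edges within $R$ undirected. The result is a chain graph.

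By chordality, every complex of $CG$ has one interior vertex, so no complex is destroyed. By perfectness, none is created. Chain graphs with the same adjacencies and complexes are LWF Markov equivalent [4, Theorem 5.6].

No arrow of the new graph points into $R$. Replace each undirected edge by a common child in $S$. This gives an acyclic directed graph, and it changes $\Phi(W)$ only by adding connected components disjoint from $W$.

*AMP.* Let the teams be the connected components formed by the crossed edges on $V\setminus R$. They are complete by hypothesis. For a team $T$ with at least two members, put

$$Q_T=T\cup\{x: x-t\text{ and }\mathrm{pa}(x)\subsetneq \mathrm{pa}(t)\text{ for some }t\in T\}.$$

This set is complete. To see this, let $x\in Q_T\setminus T$ with $t$ as above, and let $t-t'$ be crossed. Then $x-t'$, since otherwise $x,t,t'$ is a long bi-flag. This edge is not crossed, and $\mathrm{pa}(t')\not\subseteq \mathrm{pa}(x)$. So $\mathrm{pa}(x)\subsetneq \mathrm{pa}(t')$. By induction, $x$ is related in this way to every member of $T$. Two non-adjacent vertices of $Q_T\setminus T$ would then form a long bi-flag with $t$.

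A *cell* is a connected component formed by the undirected edges whose ends have equal parent sets. Each cell lies inside or outside $R$. Let $K$ be a cell outside $R$ with parent set $P$. Let $N(K)$ consist of the vertices $x$ that have an undirected edge to $K$ and satisfy $P\not\subseteq \mathrm{pa}(x)$.

The set $N(K)$ is complete, since two non-adjacent members would be the ends of a long bi-flag through $K$. A hole in $K\cup N(K)$ would therefore meet $K$, contrary to the hypothesis on holes. So $K\cup N(K)$ is chordal. Order it perfectly with $N(K)$ first.

The first vertex $u_0$ of $K$ is adjacent to every $x\in N(K)$. Otherwise take a chordless path from $u_0$ to $x$ through $K$. Its latest vertex would have two non-adjacent earlier neighbours.

If $K$ contains ends of crossed edges, it follows that they all belong to the team $T$ of $u_0$, and that $N(K)\subseteq Q_T$. In that case choose the perfect ordering again, so that it begins with $N(K)$ and then $K\cap T$. For $v\in K$ put

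$$F_v=\mathrm{fa}(v)\cup\{x: x-v,\ \mathrm{pa}(x)\subsetneq \mathrm{pa}(v)\}\cup\{x\in K: x-v,\ x\text{ earlier than }v\}.$$

Condition (S1) is clear. The set $F_v\setminus \mathrm{pa}(v)$ is complete by perfectness, and it lies in $Q_T$ when $v$ belongs to a team $T$ with at least two members. Together with (1), this gives (S2).

If teammates satisfy $w\preceq v$ and $v\not\preceq w$, then $\mathrm{pa}(w)\subsetneq \mathrm{pa}(v)$. Completeness of $Q_T$ then gives (S3). Ordering the vertices by component, then by the size of the parent set, and then within cells shows that $DG_F$ is acyclic.

Let $B$ be closed. It is ancestral, so convexity need only be checked for undirected paths. Suppose a chordless undirected path has its ends in $B$ and a non-empty interior outside $B$. Choose an interior vertex $v$ with maximal parent set, latest in its cell $K$ among the interior vertices.

A neighbour $x$ of $v$ on the path cannot have a strictly larger parent set or be later in $K$. In either case $x$ would be an end of the path and lie outside $R$, so $v\in F_x\subseteq B$. Both neighbours of $v$ therefore precede it in $K\cup N(K)$. They are adjacent by perfectness, a contradiction.

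Thus $M(B)=\Gamma(B)$ by Lemma 1(e). Each edge of this graph lies in $\mathrm{fa}(s)\cup \mathrm{fa}(t)$ for some $s,t\in B$ with $s=t$ or $s-t$.

- If $s,t\in R$, the edge joins adjacent root vertices.
- If $s-t$ is crossed, then $s,t$ are teammates.
- Otherwise $\mathrm{fa}(s)\cup \mathrm{fa}(t)$ lies in $F_s$ or in $F_t$.

So $B$ covers $M(B)$, and $DG_F$ is a representation by Lemma 3. □

### 7.5. THE UPPER BOUNDS IN THEOREM 3

Under LWF, $\mu(v)$ consists of the non-adjacent pairs of parents of a single component anterior to $v$. Under AMP, the triplexes can be listed. So $\mu$, $\preceq$ and each graph $\Gamma(\mathrm{Low}(X))$ can be computed in polynomial time.

A long bi-flag exists exactly when some non-adjacent $x,y$ are joined by an undirected path with interior outside $\mathrm{Pre}\{x,y\}$. A shortest long bi-flag is such a path, because its interior vertices share a parent set contained in that of neither end. The converse follows from Lemma 1(d). This test takes polynomial time.

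An undirected hole passes through $v$ exactly when two non-adjacent neighbours of $v$ in its component are joined by an undirected path avoiding $v$ and its other neighbours. Hence all conditions of Theorem 2 can be checked in polynomial time.

For membership in NP, use a clique scheme as the certificate. Conditions (S1)–(S3) are checked directly. Condition (E1) may be replaced by (E1′), which implies it and holds for every exact scheme by Lemma 3. This requires one reachability test for each pair of vertices.

Finally, an edge $xy$ of $\Gamma(\mathrm{Low}(B))$ with $x,y\in B$ already belongs to $\Gamma(\mathrm{Low}\{x,y,u,u'\})$ for some $u,u'\in B$. It therefore suffices to check (E2) on the closed sets generated by at most four vertices. □
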